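# THE MINIMAX COST OF LEARNING A CONDITION-BASED REPLACEMENT RULE

Claude

*Autonomous unpublished manuscript*

Running heading: Learning replacement rules

AMS 2020 Subject Classification: Primary 90B25; Secondary 62L05, 62C20, 62N01.

Keywords and phrases: age replacement, condition monitoring, censoring, adaptive control, minimax regret.

## ABSTRACT

A monitored unit is replaced at failure or, more cheaply, when a rule raises an alarm. We study the cost of learning the best of $K$ given rules during operation, with no model relating condition to lifetime and with every planned replacement censoring the data. Units are i.i.d., planned replacement ages lie in a fixed interval $[a,b]$, the horizon $T$ is known, and $K\to\infty$ with $\log K=o(T)$. The smallest excess cost that can be guaranteed with probability tending to one is of order $\sqrt{T\log K}$. We find its exact constant, and a recursive policy attaining it, when $\log K=o(\log T)$ or when $b-a$ is at least an explicit threshold. Below the threshold, the constant is strictly larger if $K$ grows faster than every power of $T$. In the companion problem where service time has a known price, and under the corresponding threshold condition, censoring exactly doubles the minimax excess cost.

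## §1 Introduction and Summary

Consider a unit with lifetime $X>0$ that is monitored while in service. Its condition record $W$ takes values in a measurable space with a filtration $\{\mathcal H_t\}$, where $\mathcal H_t$ represents what monitoring has revealed by age $t$. The joint law of $(X,W)$ is unknown. Fix ages $0<a<b$ and costs $C_1>C_2>0$ for failure and planned replacement, and put $\kappa=C_1-C_2$.

A *rule* is a stopping time $\tau=\tau(W)$ with values in $[a,b]$. Under $\tau$ the unit serves for time $Z(\tau)=\min(X,\tau)$ and costs $c(\tau)=C_2+\kappa I(X<\tau)$. With i.i.d. units and instantaneous replacement, the long-run cost per unit time is

$$R(\tau)=Ec(\tau)/EZ(\tau).\tag{1.1}$$

Constant rules are age replacement policies. Control limits on wear and alarms produced by a prediction program are also rules. See Bergman (1978) for optimal rules when the law is known.

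For age replacement, Bather (1977) and Frees and Ruppert (1985) showed that a preliminary sample run to failure is unnecessary. Their sequential procedures, the second based on stochastic approximation, learn the optimal age during operation and achieve the optimal long-run average cost. We ask how much must be lost in the course of learning, and we allow the rules to use the condition record in any way whatever.

Let rules $\tau_1\equiv a,\tau_2,\dots,\tau_K$ be given, and let $R^*=\min_kR(\tau_k)$. A *policy* chooses a rule $\sigma_i$ for the $i$th unit from earlier data, possibly at random. This rule need not be one of the $\tau_k$. The policy observes only the service time $Z_i$, the cost $c_i$ and the record up to age $Z_i$. If $N(T)$ replacements are made by time $T$, the *excess cost* is

$$\Delta(T)=\sum_{i\le N(T)}c_i-R^*T.\tag{1.2}$$

No rule affects failures before age $a$. We therefore fix the distribution of $X$ on $(0,a)$, and let $\mathcal P$ be the class of all laws of $(X,W)$ that agree with it. Our policies do not need to know this distribution. It determines

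$$S=P(X\ge a),\qquad \mu=E\min(X,a),\qquad n_T=ST/\mu,\qquad B=(b-a)R(a).\tag{1.3}$$

We assume $S>0$. Let $K$ depend on $T$. Call a bound $x_T$ *attainable* if, for every choice of record spaces and rules, there are policies with $\sup_{\mathcal P}P\{\Delta(T)>x_T\}\to0$. Call $x_T$ the *minimax excess cost* if, for each $\zeta\in(0,1)$, the bound $(1+\zeta)x_T$ is attainable and $(1-\zeta)x_T$ is not.

Suppose that $K\to\infty$ and $\log K=o(T)$. Our main result is that the minimax excess cost is

$$r_T=\sqrt{2\kappa B\,n_T\log K},\tag{1.4}$$

provided that $B\ge\kappa$ or $\log K=o(\log T)$. In the remaining case, (1.4) is correct to within a factor $\sqrt2$, and it is strictly too small when $\log K/\log T\to\infty$. No smoothness, Markov property or monotone failure rate is assumed. The number of ages at which alarms can occur does not enter the bound.

Recent work on learning in maintenance treats more structured problems. Moradi, Drent, Arts and Drent (2026) prove asymptotic optimality for parametric degradation with independent increments. Ganesaraman and Kulkarni (2026) study regret for block replacement. Bounds of order $\sqrt n$, up to logarithms, are known for $n$ repetitions of a stopping problem with independent offers. See Gatmiry, Kesselheim, Singla and Wang (2024) and Wang (2026).

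The closest model-free results concern prediction with expert advice, where costs are additive.

- A late replacement reveals the outcome of every earlier one. The theory of feedback graphs then gives regret $\sqrt n$ times logarithmic factors in $n$ and $K$ (Kocák, Neu, Valko and Munos, 2014; Alon, Cesa-Bianchi, Dekel and Koren, 2015). Lugosi, Markakis and Neu (2017) obtain a related bound for censored demand.
- With only one decision per unit, the problem is the "apple tasting" of Helmbold, Littlestone and Long (2000), for which the order $\sqrt{n\log K}$ is known (Raman, Subedi, Raman and Tewari, 2024).

These results do not give sharp constants. Nor do they cover the ratio (1.1), for which the usual no-regret guarantees can fail on arbitrary sequences (Mannor and Shimkin, 2008).

In §2 we give an inequality for a single unit that removes the extra logarithm and has the sharp constant. The sequential procedure and the main theorems are in §3, examples are in §4, and §5 contains the proofs.

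## §2 A preliminary result

Let service time have a price $\lambda>0$, and write $\ell(t)=c(t)-\lambda Z(t)$ for the net cost of planning replacement at age $t$. Define

$$A(x)=\frac{x}{e^x-1},\qquad \omega_1(s)=\max\Big(\frac\kappa2,\ \kappa-\frac s2\Big),\qquad \omega_2(s)=\frac\kappa2,$$

with $A(0)=1$. Put $V_1(s)=s\omega_1(s)$ and $V_2(s)=s\omega_2(s)$. Both are increasing, and they agree for $s\ge\kappa$. We omit the subscript when either choice is allowed.

Fix a step $\eta>0$ and a constant $\gamma\in[0,1/\eta)$. For $Y,s>0$, let $\Gamma(Y,s)$ be the solution $G>0$ of

$$Y=\{G+\eta\omega(s)\}A(\eta s/G).\tag{2.1}$$

The right side increases from $0$ to $\infty$ with $G$, so the solution is unique. Put $\Gamma(0,s)=0$.

Given positive weights $w_k$ summing to one, we operate one unit as follows. Let $a=t_0<t_1<\cdots$ be the distinct values among $a,b,\tau_1,\dots,\tau_K$. There is a *stage* $j$ for each $t_j<b$ with $t_j\le X$. Put

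$$s_j=\lambda(b-t_j),\qquad d_j=\ell(t_{j+1})-\ell(t_j).$$

Starting from $z_{k0}=-\eta\ell(a)$ and $G_{-1}=1$, define

$$Y_j=\frac{\sum_kw_ke^{z_{kj}}I(\tau_k>t_j)}{\sum_kw_ke^{z_{kj}}},\qquad G_j=\min\big[G_{j-1},\ \max\{\Gamma(Y_j,s_j),\gamma\eta\}\big],\tag{2.2}$$

$$z_{k,j+1}=z_{kj}-\eta\,d_jI(\tau_k>t_j)/G_j.\tag{2.3}$$

If $G_j=0$, then no rule has $\tau_k>t_j$ and the recursion ends.

Draw one uniform variable $U$ on $(0,1)$. Replace the unit at the first $t_j$ with $G_j<U$, or at $b$ if there is none, unless it fails earlier. While the unit survives, $G_j$ depends only on the alarms raised by age $t_j$, so this prescription is a rule $\sigma$. On replacement we can compute

$$z_k=-\eta\ell(a)-\eta\sum_j d_jI(\tau_k>t_j)I(U\le G_j)/G_j$$

from the observed data. The increments are weighted by inverse probabilities of remaining uncensored (cf. Robins and Rotnitzky, 1992). Hence, with $E_U$ denoting expectation over $U$ alone,

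$$E_Uz_k=-\eta\ell(\tau_k).\tag{2.4}$$

**Theorem 2.1**

*If $\omega=\omega_1$, then for every value of $(X,W)$,*

$$E_U\Big\{\eta\ell(\sigma)+\log\sum_kw_ke^{z_k}\Big\}\le\eta^2\{V(s_0)+\gamma\kappa\}I(X\ge a).\tag{2.5}$$

*If $\omega=\omega_2$ and $\min_kw_k\ge\theta\ge2\eta\kappa$, then (2.5) holds with $\gamma\kappa$ replaced by $\gamma\kappa+\eta\kappa^3/\theta$.*

For $n$ units, write

$$\Delta_n^\lambda=\sum_{i\le n}\ell_i(\sigma_i)-\min_k\sum_{i\le n}\ell_i(\tau_k).$$

**Corollary 2.2**

*Let $K\ge2$, $\omega=\omega_1$, $\gamma=0$ and $\eta^2=\log K/\{nV_1(s_0)\}$. For unit $i$, take $w_k$ proportional to the exponential of the sum of the earlier values of $z_k$. Then, for every fixed sequence of $n$ units,*

$$E\Delta_n^\lambda\le2\sqrt{nV_1(s_0)\log K}.$$

Exponential weighting of estimated costs is due to Auer, Cesa-Bianchi, Freund and Schapire (2002). The idea of adjusting the sampling probabilities to control the resulting potential appears in Lattimore and Szepesvári (2020). The contribution of (2.1)–(2.2) is an adjustment that can be made as the unit ages, and whose error does not accumulate over the stages.

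## §3 The sequential procedure and asymptotic results

The ratio (1.1) brings two further difficulties. The correct price $R^*$ is unknown, and the rules have different mean service times $m_k=EZ(\tau_k)$. We divide each rule's net cost by an estimate of $m_k$, and let weight move only slowly between rules whose estimates differ.

**The recursion.** Its inputs are a price $\lambda$, positive numbers $\hat m_k$ with minimum $\underline m$, a step $\eta$, and constants $\gamma,\epsilon\in(0,1)$. Rules with the same $\hat m_k$ form a *group*. Each rule has a score $y_k$, initially $1$, and $\bar y_k$ denotes the total score of its group. Before each unit, form the probability vectors $p$ and $w$ given by

$$p_k\propto y_k\bar y_k^{\,\epsilon-1},\qquad w_k=\frac{Mp_k}{\hat m_k},\qquad M=\Big(\sum_k\frac{p_k}{\hat m_k}\Big)^{-1}=\sum_kw_k\hat m_k.\tag{3.1}$$

Operate the unit as in §2, with weights $w$ and step $\eta M/\underline m$. Then update

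$$y_k\leftarrow y_k\exp(x_k+\epsilon x_k^2),\qquad x_k=(\underline m/\hat m_k)z_k.\tag{3.2}$$

Version 1 uses $\omega_1$. Version 2 uses $\omega_2$, and before each unit it permanently discards rules with $w_k<\sqrt\eta$, one at a time, recomputing (3.1) after each removal.

The vector $p$ has the nested logit form (cf. Martin, Mertikopoulos, Rahier and Zenati, 2022). The upward bias in (3.2) yields bounds in probability, as in Auer et al. (2002).

**The policy.** Write $L=\log K$, fix a small $\rho>0$, and proceed in three phases.

1. Use $\sigma\equiv b$ on $n_1=\lceil\sqrt{\rho TL}\rceil$ units. Let $\hat c_k$, $\hat m_k$ and $\hat S$ be the sample means of $c(\tau_k)$, $Z(\tau_k)$ and $I(X\ge a)$. Put $\hat n=\hat ST/\hat m_1$.
2. Run version 1 on $n_2=\lceil\rho T\rceil$ units, with these $\hat m_k$, price $\min_k\hat c_k/\hat m_k$ and $\eta^2=L/n_2$. Let $\tilde\lambda$ be the actual cost per unit time in this phase.
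3. Round each $\hat m_k$ up to a multiple of $\rho$. Restart the recursion with price $\tilde\lambda$ and $\eta^2=L/\{\hat nV(\tilde\lambda(b-a))\}$, and continue to time $T$.

Policies 1 and 2 use versions 1 and 2, respectively, in the last phase. If a prescription is undefined, an event whose probability tends to zero, use $\tau_1$. Neither policy stores past records.

The assumptions are collected below. All limits are as $T\to\infty$.

**A1.** The units are i.i.d. with a law in $\mathcal P$, where $S>0$. The costs, the ages $a,b$ and the distribution of $X$ on $(0,a)$ do not depend on $T$.

**A2.** $K\to\infty$ and $\log K=o(T)$.

**A3.** $B\ge\kappa$.

**A4.** $\log K=o(\log T)$.

**Remarks:** The record space, the rules and the rest of the law may all change with $T$. Since $R(a)\ge C_2/a$, A3 holds whenever $b/a\ge C_1/C_2$.

**Theorem 3.1**

*Assume A1 and A2, and put $B^*=(b-a)R^*\le B$. For each $\zeta>0$ there are $\gamma,\epsilon,\rho$ such that Policy 1 satisfies*

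$$P\Big\{\Delta(T)>(2+\zeta)\sqrt{V_1(B^*)\,n_T\log K}\Big\}\to0,$$

*uniformly over record spaces, rules and laws in $\mathcal P$. If A4 also holds, Policy 2 satisfies the same statement with $V_2$ in place of $V_1$.*

**Theorem 3.2**

*Assume A1 and A2. For each $\zeta\in(0,1)$ there are record spaces, rules and a number $\delta>0$ such that every sequence of policies satisfies*

$$\liminf\ \sup_{\mathcal P}P\{\Delta(T)>(1-\zeta)r_T\}\ge\delta.$$

*If $B<\kappa$ and $\log K/\log T\to\infty$, the same holds with $1-\zeta$ replaced by some constant greater than one.*

Since $2\sqrt{V_2(B)n_T\log K}=r_T$, the two theorems give the main result.

**Corollary 3.3**

*Assume A1, A2, and either A3 or A4. Then the minimax excess cost is $r_T$. Under A1 and A2 with $B<\kappa$, the bound $(1+\zeta)\sqrt{2-B/\kappa}\;r_T$ is attainable and $(1-\zeta)r_T$ is not, for each $\zeta\in(0,1)$.*

The effect of censoring can be isolated when the price is fixed. Call the data *uncensored* if $(X,W)$ is revealed in full, without charge, after each replacement. Define the minimax value of $\Delta_n^\lambda$ as in §1.

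**Theorem 3.4**

*Fix $\lambda$ with $s_0=\lambda(b-a)\ge\kappa$. Let $n,K\to\infty$ with $\log K=o(n)$. The minimax value of $\Delta_n^\lambda$ is*

$$\sqrt{2\kappa s_0n\log K}\quad\text{with censored data},\qquad \tfrac12\sqrt{2\kappa s_0n\log K}\quad\text{with uncensored data}.$$

*This holds both over all i.i.d. laws and over all fixed sequences of units.*

## §4 Examples

Rounding a replacement age down by at most $1/T$ does not increase its expected cost, and shortens its mean service time by at most $1/T$. Adding a grid of $O(T)$ ages to any family of rules therefore gives

$$R^*\le\inf_{a\le t\le b}R(t)+O(1/T).$$

Thus Policy 1 competes at once with the best age in $[a,b]$ and the best of the given monitoring rules. The function $R(t)$ need not be continuous or have a unique minimum.

Frees and Ruppert (1985) illustrate their procedure with $C_1=5$, $C_2=1$ and a Weibull lifetime of scale $2$ and shape $2.2$. For $a=0.5$ and $b=4$ this gives $S\approx0.954$, $\mu\approx0.493$ and $B\approx8.42$. Hence A3 holds and $r_T\approx11.4\sqrt{T\log K}$, whatever is monitored.

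Corollary 3.3 concerns the worst case and guarantees in probability. A particular model may permit faster learning, and we do not claim the same constant for the expected excess cost. The exact constant when both A3 and A4 fail remains open. The procedure keeps one score per rule, so very large families would need further structure to be computationally feasible.

## §5 Appendix

We prove the results of §2 first, and then Theorems 3.1, 3.2 and 3.4. The function $A$ is positive and decreasing, and

$$A(-x)=A(x)+x=e^xA(x),\qquad A(x)=1-x/2+\chi(x).$$

Here $\chi(x)=(x/2)\coth(x/2)-1$ is even, increases with $|x|$, and lies in $[0,x^2/12]$. In the setting of §2, write $\Gamma_j=\Gamma(Y_j,s_j)$ and $Q_j=\sum_kw_kI(\tau_k>t_j)$.

**Lemma 5.1**

*At every stage, $G_j\ge Q_j-\eta\kappa$. If $\gamma>0$ and $\eta\le1$, then*

$$|z_k|\le C,\qquad E_U\sum_kw_kz_k^2\le C\eta^2,\tag{5.1}$$

$$\Big|E_Uc(\sigma)-\sum_kw_kc(\tau_k)\Big|+\Big|E_UZ(\sigma)-\sum_kw_kZ(\tau_k)\Big|\le C\eta,\tag{5.2}$$

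*where $C$ depends only on $\gamma$, the costs, $a$, $b$ and an upper bound for $\lambda$.*

**Proof:** All increments before stage $j$ are negative. The rules with $\tau_k>t_j$ therefore have the largest $z_{kj}$, and

$$Q_j\le Y_j\le Q_j\exp(\eta s_0/G_j).$$

By (2.1), $Y_j-\eta\kappa\le\Gamma_j\le Y_j+\eta s_0/2$. As $Q_j$ is nonincreasing, the first assertion follows.

If $\gamma>0$, then $G_j\ge\gamma\eta$ and hence $Q_j/G_j\le1+\kappa/\gamma$. The display now gives $Y_j\le Q_j+C\eta$, so $|G_j-Q_j|\le C\eta$. Summing the increments of $c$ and $Z$ over the stages gives (5.2).

Finally, $\sum_j|d_j|\le\kappa+s_0$, which bounds $z_k$. By the Cauchy–Schwarz inequality,

$$E_U\sum_kw_kz_k^2\le2\eta^2\ell(a)^2+2\eta^2(\kappa+s_0)\sum_j|d_j|Q_j/G_j\le C\eta^2.\qquad\square$$

**Lemma 5.2**

*Let $G>0$.*

*(a) The function $H(s)=\{G+\omega(s)\}A(-s/G)$ is nondecreasing on $(0,\infty)$.*

*(b) If $s>0$ and $Y\ge\{G+\omega(s)\}A(s/G)$, then $G\{\kappa-Y(1-e^{-\kappa/G})\}$ is at most $V_1(s)$ when $\omega=\omega_1$, and at most $V_2(s)+\kappa^3/(12G)$ when $\omega=\omega_2$.*

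**Proof:** Put $\alpha=s/G$, $\beta=\kappa/G$ and $u=\omega(s)/G$.

Part (a) is clear where $\omega$ is constant. Elsewhere $u=\beta-\alpha/2\ge\alpha/2$, and $e^\alpha-1\ge\alpha+\alpha^2/2$ gives

$$\frac{d\log H}{d\alpha}=\frac1\alpha-\frac1{e^\alpha-1}-\frac1{2+2u}\ge\frac1{2+\alpha}-\frac1{2+2u}\ge0.$$

For (b), note that $1-e^{-\beta}=\beta/A(-\beta)$. The quantity in question is thus at most $V(s)-G^2\beta\,\Theta/A(-\beta)$, where

$$\Theta=(1+u)A(\alpha)-(1-u\alpha/\beta)A(-\beta).$$

If $u=\beta/2$, then $\Theta=(1+\beta/2)\chi(\alpha)-(1-\alpha/2)\chi(\beta)$. This is always at least $-\beta^2/12$, and it is nonnegative when $\alpha\ge\beta$. As $A(-\beta)\ge1$, this settles $\omega_2$, and also $\omega_1$ for $s\ge\kappa$.

In the remaining case, $t=\alpha/\beta<1$ and $u=\beta(1-t/2)$. If $u\alpha\ge\beta$, then $\Theta\ge0$. Otherwise we use $A(-\beta)\le A(\alpha)+\beta$ and $A(\alpha)\ge1-\alpha/2$ to obtain

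$$\Theta\ge u(1+t)A(\alpha)+u\alpha-\beta\ge u(1+t)-\beta=\beta t(1-t)/2\ge0.\qquad\square$$

**Proof of Theorem 2.1:**

If $X<a$, both sides of (2.5) vanish, so let $X\ge a$. After multiplying the costs, $\lambda$ and $\gamma$ by $\eta$, we may take $\eta=1$. The left side of (2.5) is then $\sum_jP_j(d_j)$, where

$$P_j(d)=G_j\big[\log\{1+Y_j(e^{-d/G_j}-1)\}+d\big]$$

and stages with $G_j=0$ are omitted. Each $P_j$ is convex.

Define $\Psi(Y,G,s)=G\{Y(e^{s/G}-1)-s\}$. It increases in $Y$ and decreases in $G$. By (2.1), $\Psi(Y,G,s)\le V(s)$ whenever $G\ge\Gamma(Y,s)$. Also,

$$P_j(-x)\le\Psi(Y_j,G_j,x),\qquad \Psi(Y,G,s)=\Psi(Y,G,x)+\Psi(Ye^{x/G},G,s-x).\tag{5.3}$$

Introduce the budgets

$$v_j=\max\{V(s_j),\Psi(Y_j,G_j,s_j)\}\quad\text{if }0<G_j<1,$$

with $v_j=V(s_j)$ if $G_j\in\{0,1\}$, and $v_j=0$ if $t_j=b$. If $G_j<G_{j-1}$, then $G_j\ge\Gamma_j$, and so $v_j=V(s_j)$. In particular $v_0=V(s_0)$.

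*A stage without failure.* Here $d_j=-x$, where $x=s_j-s_{j+1}$. We claim that

$$P_j(-x)+v_{j+1}\le v_j.\tag{5.4}$$

If $G_j=1$, then $P_j(-x)\le0$ and $v_{j+1}=V(s_{j+1})\le v_j$.

If $G=G_j<1$, choose $\bar Y\ge Y_j$ with $\Psi(\bar Y,G,s_j)=v_j$, and put $v'=\Psi(\bar Ye^{x/G},G,s_{j+1})$. By (5.3), $P_j(-x)+v'\le v_j$. It remains to show $v_{j+1}\le v'$, which is trivial if $s_{j+1}=0$.

For $s>0$, the inequality $\Psi(Y,G,s)\ge V(s)$ is equivalent to $Ye^{s/G}\ge H(s)$. The product $Ye^{s/G}$ has the same value at $(\bar Y,s_j)$ and at $(\bar Ye^{x/G},s_{j+1})$. Lemma 5.2(a) therefore gives $v'\ge V(s_{j+1})$. Moreover $Y_{j+1}\le Y_je^{x/G}$, so $v'\ge\Psi(Y_{j+1},G,s_{j+1})$. Whether $G_{j+1}=G$ or $G_{j+1}<G$, we obtain $v_{j+1}\le v'$, proving (5.4).

*A stage with failure.* This is the last stage, and $-s_j\le d_j\le\kappa$. By convexity it suffices to bound $P_j$ at the two endpoints. As above, $P_j(-s_j)\le v_j$. At the other endpoint,

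$$P_j(\kappa)\le G_j\{\kappa-Y_j(1-e^{-\kappa/G_j})\}.$$

If $G_j=\gamma$, this is at most $\gamma\kappa$. Otherwise $G_j\le\Gamma_j$ and Lemma 5.2(b) applies. For $\omega_1$ it gives the bound $V(s_j)\le v_j$. For $\omega_2$ there is an additional term $\kappa^3/(12G_j)$. In that case $\Gamma_j>0$ implies $Q_j\ge\theta$, so $G_j\ge\theta/2$ by Lemma 5.1.

Adding the bounds over the stages proves the theorem. □

**Proof of Corollary 2.2:**

Let $w_{ik}$ and $z_{ik}$ be the values for unit $i$. For each $k$,

$$\sum_iz_{ik}\le\log\sum_l\exp\Big(\sum_iz_{il}\Big)=\log K+\sum_i\log\sum_lw_{il}e^{z_{il}}.$$

Take expectations and use (2.4) and (2.5). This gives $E\Delta_n^\lambda\le\eta^{-1}\log K+\eta nV_1(s_0)$. □

We turn to the recursion (3.1)–(3.2). Suppose that $\lambda$ is bounded, and that the $\hat m_k$ lie in a fixed compact subset of $(0,\infty)$. Constants $C$ may depend on these bounds and on $\gamma$, but not on $\epsilon$, $\rho$, $\eta$, $K$ or the units.

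Let there be $J$ groups, with total scores $\bar y_g$, and define

$$\Phi=\epsilon^{-1}\log\sum_g\bar y_g^{\,\epsilon}.$$

Discarding a rule lowers $\Phi$. Since $\log\bar y_g\le\Phi$,

$$0\ge\log p_k\ge\log y_k-\Phi.\tag{5.5}$$

Let $\Phi_m$ and $y_{km}$ be the values just after the $m$th update. For a fixed rule $k$, put

$$D_m=\sum_{i\le m}\{\ell_i(\sigma_i)-(M_i/\hat m_k)\ell_i(\tau_k)\}.$$

**Lemma 5.3**

*Let $\epsilon$ and $\eta$ be sufficiently small, given $\gamma$. For any fixed sequence of $n$ units, the following holds with probability at least $1-2\delta$. For all $m\le n$ such that rule $k$ is still present at unit $m$,*

$$\begin{aligned}D_m+\frac{\Phi_m-\log y_{km}}\eta\le{}&\frac{L+\epsilon^{-1}\log(J/\delta)}\eta+C\sqrt{n/\delta}\\&+\eta\sum_{i\le m}\frac{M_i}{\underline m}\big\{V(s_0)I(X_i\ge a)+\gamma\kappa+C\epsilon+C\sqrt\eta\big\}.\end{aligned}\tag{5.6}$$

**Proof:** Consider one update. Put $\pi_g=\sum_{l\in g}p_l$, and let $\langle\cdot\rangle_g$ denote averaging over group $g$ with weights $p_l/\pi_g$. The increment of $\Phi$ is

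$$\phi=\epsilon^{-1}\log\sum_g\pi_ge^{\epsilon h_g},\qquad h_g=\log\langle e^{x+\epsilon x^2}\rangle_g.$$

The $x_l$ are bounded by (5.1), so $|h_g|\le C\langle|x|\rangle_g$. It follows that $\phi^2\le C\sum_lp_lx_l^2$ and

$$\phi\le\sum_g\pi_g\log\langle e^x\rangle_g+C\epsilon\sum_lp_lx_l^2.$$

Within group $g$ we have $x_l=\alpha_gz_l$, where $\alpha_g=\underline m/\hat m_l\le1$. Also $\pi_g\alpha_g=(\underline m/M)\sum_{l\in g}w_l$. Two applications of Jensen's inequality give

$$\sum_g\pi_g\log\langle e^x\rangle_g\le\sum_g\pi_g\alpha_g\log\langle e^z\rangle_g\le\frac{\underline m}M\log\sum_lw_le^{z_l}.$$

Apply Theorem 2.1 with step $\eta M/\underline m$, taking $\theta=\sqrt\eta$ in version 2. Together with (5.1) and $p_l\le Cw_l$, it yields

$$E_U\{\phi+\eta\ell(\sigma)\}\le\eta^2\frac M{\underline m}\{V(s_0)I(X\ge a)+\gamma\kappa+C\epsilon+C\sqrt\eta\}.$$

The conditional variance of $\phi+\eta\ell(\sigma)$ is at most $C\eta^2$. By Doob's inequality, with probability at least $1-\delta$, no partial sum exceeds the sum of its conditional means by more than $C\eta\sqrt{n/\delta}$.

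Next, $e^{-t-t^2}\le1-t$ for $|t|\le1/2$. With $t=\epsilon x_k$, (2.4) gives

$$E_U\exp\{-\epsilon(x_k+\epsilon x_k^2)\}\le\exp\{\epsilon\eta(M/\hat m_k)\ell(\tau_k)\}.$$

By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$,

$$\log y_{km}\ge-\eta\sum_{i\le m}(M_i/\hat m_k)\ell_i(\tau_k)-\epsilon^{-1}\log(1/\delta)$$

for as long as rule $k$ is present. Combine the two bounds with $\Phi_0\le L+\epsilon^{-1}\log J$. □

**Proof of Theorem 3.1:**

Let $k$ be a rule with $R(\tau_k)=R^*$. Put $r=\sqrt{TL}$, so that $\sqrt T=o(r)$ and $r=o(T)$. We use Lemma 5.3 with $\delta=L^{-1/2}$, conditionally on the units and on earlier phases. All estimates are uniform in the rules and the law.

Consider a run of the recursion on $n=O(T)$ i.i.d. units. Put

$$e=\max_l|\hat m_l-m_l|,\qquad \Sigma_m=\sum_{i\le m}(c_i-R^*Z_i).$$

By (5.2), the conditional mean of $Z_i$ is within $C(e+\eta)$ of $M_i$, and that of $c_i-R^*Z_i$ is at least $-C\eta$. Moreover $E\ell(\tau_k)=(R^*-\lambda)m_k$, and

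$$\Sigma_m-D_m=\sum_{i\le m}\{(\lambda-R^*)Z_i+(M_i/\hat m_k)\ell_i(\tau_k)\}.$$

Doob's inequality therefore gives, uniformly in $m\le n$,

$$|\Sigma_m-D_m|\le Cn|\lambda-R^*|(e+\eta)+O_P(\sqrt T),\tag{5.7}$$

$$\sum_{i\le m}M_iI(X_i\ge a)\le S\sum_{i\le m}Z_i+Cn(e+\eta)+O_P(\sqrt T),\tag{5.8}$$

$$\Sigma_m\ge-C\eta n-O_P(\sqrt T).\tag{5.9}$$

Take $\rho<\min\{1,1/(2b)\}$, so that the first two phases end before $T$ when $T$ is large. The following assertions hold with probability tending to one.

*Phase 1.* Its excess cost is at most $C_1n_1\le C\sqrt\rho\,r$. By Hoeffding's inequality and a union bound, all the sample means have error at most $C\sqrt{L/n_1}=o(1)$. The same is true of the price passed to phase 2, as an estimate of $R^*$. Since $\mu\le m_l\le b$ and $C_2/b\le R^*\le R(a)$, the inputs are bounded as required.

*Phase 2.* Here $J\le K$, so (5.5) and (5.6) give $D_{n_2}\le C\epsilon^{-1}\sqrt\rho\,r$. The first term on the right of (5.7) is at most $Cn_2L/n_1\le C\sqrt\rho\,r$. Using also (5.9),

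$$|\Sigma_{n_2}|\le C\epsilon^{-1}\sqrt\rho\,r.$$

The phase lasts at least $n_2\mu/2$ units of time. Hence

$$|\tilde\lambda-R^*|\le\frac{Cr}{\epsilon\sqrt\rho\,T}=o(1).\tag{5.10}$$

*Phase 3.* At most $n=\lceil2T/\mu\rceil$ units are replaced by time $T$. We have $e\le2\rho$, $J\le b/\rho+1$, $\underline m\ge\mu-o(1)$, and

$$\eta^2\sim L/\{n_TV(B^*)\}.$$

By (5.10), the right side of (5.7) is at most $C\epsilon^{-1}\sqrt\rho\,r$.

Suppose that the $m$th unit of this phase is replaced by time $T$, and that rule $k$ is present at that unit. Substituting (5.7) and (5.8) in (5.6) gives

$$\Sigma_m+\frac{\Phi_m-\log y_{km}}\eta\le2\sqrt{V(B^*)n_TL}+\{C_0\gamma+C\epsilon+C\epsilon^{-1}\sqrt\rho+o(1)\}r,\tag{5.11}$$

where $C_0$ does not depend on $\gamma$.

In version 1, rule $k$ is always present. In version 2, (5.9) and (5.11) give $\Phi_m-\log y_{km}=O(\eta r)=O(L)$. By (5.5), $w_k\ge K^{-O(1)}$ throughout the removals preceding the next unit. Under A4 this exceeds $\sqrt\eta$, which is of order $(L/T)^{1/4}$. The same holds before the first unit. By induction, rule $k$ is never discarded.

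The second term on the left of (5.11) is nonnegative. Adding the three phases, we find that $\Delta(T)$ is bounded by the right side of (5.11), with a larger $C$. Choose first $\gamma$, then $\epsilon$, and then $\rho$ sufficiently small. □

**Proof of Theorem 3.2:**

We hide one good rule among many, and leave the size of its advantage unknown. A policy must then risk both paying for a search and ending the search too early.

Take $\lambda=R(a)$, so that $E\ell(a)=0$ and $s_0=B$. Write $n=n_T$, $\bar n=\lceil2T/\mu\rceil$, $p=B/(\kappa+B)$ and $f(x)=1/\{x(1-x)\}$. For small $h>0$, the Kullback–Leibler divergence of Bernoulli$(p-h)$ from Bernoulli$(p+h)$ is

$$\mathcal D=\int_{-h}^h(t+h)f(p+t)\,dt=2h^2f(p)+\tfrac23h^3f'(p)+O(h^4).\tag{5.12}$$

In this proof put

$$v=(\kappa+B)h,\qquad r=v\sqrt{nL/\mathcal D},\qquad \bar q=r/(vn).$$

Then $r\asymp\sqrt{nL}$ and $\bar q\asymp h^{-1}\sqrt{L/n}$. For each small $\epsilon>0$, we prove the lower bound $(2-5\epsilon)r$ whenever

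$$\bar q\to0\qquad\text{and}\qquad\log(1/\bar q)=o(L).\tag{5.13}$$

This gives both assertions. For the first, take

$$h=\sqrt{L/n}\,\big/\max\{(L/n)^{1/4},1/L\}.$$

Then (5.13) holds, $h\to0$, and $2r\sim r_T$ by (5.12). For the second, $p<1/2$ and so $f'(p)<0$. A small fixed $h$ then has $v^2/\mathcal D>\kappa B/2$, and (5.13) holds because $\log T=o(L)$.

*The laws.* Let $J=\lceil2/\epsilon\rceil$. From rules $2,\dots,K$ form $J$ classes of size $K'=\lfloor(K-1)/J\rfloor$, and set any leftover rules equal to $a$. For $1\le j\le J$ put

$$x_j=2j/J,\qquad q_j=(1-\epsilon)\bar q/x_j,\qquad N_j=\lceil x_jr/v\rceil,$$

and put $x_0=N_0=0$. Then

$$q_jN_j\mathcal D\sim(1-\epsilon)L,\qquad q_jN_j\asymp\bar q^2n\asymp L/h^2\to\infty.\tag{5.14}$$

The record is a vector $\xi$ of independent Bernoulli variables, revealed at installation. For $k$ in class $j$, $\xi_k$ has mean $q_j$, and $\tau_k=a+(b-a)\xi_k$. Failures before $a$ have the prescribed distribution, independently of $\xi$. A unit that reaches age $a$ has $X=a$ or $X=b$. Given $\xi$ and $X\ge a$, the probability that $X=a$ is

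$$p+h\quad\text{under }P_0,\qquad p+h-2h\frac{\xi_k-q_j}{1-q_j}\quad\text{under }P_k.$$

Call unit $i$ a *trial*, and put $I_i=1$, if it reaches age $a$ and $\sigma_i>a$. Otherwise put $I_i=0$.

*Step 1.* Fix $j$, and write $q=q_j$. We claim that, for policies making at most $N_j$ trials, the observations on $\bar n$ units cannot distinguish $P_0$ from the average of the $P_k$ over class $j$. That is, the total variation distance tends to zero, uniformly in the policy.

We use a truncated second moment argument (cf. Ingster and Suslina, 2003), conditioning on the policy's randomization. Let $\Lambda_k$ be the likelihood ratio process of $P_k$ to $P_0$, stopped when it first exceeds $K^{1-\epsilon/2}$. Until then, unit $i$ multiplies it by $1+I_i\psi_i(\xi_{ik}-q)$. Here $\psi_i$ depends only on the outcome of the trial, has mean zero under $P_0$, and is $O(h)$.

Let $g_{ik}$ be the value of $\Lambda_k$ before unit $i$ if it has not been stopped, and zero otherwise. With sums over class $j$,

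$$E_0\sum_k(g_{ik}/K')^2\le\vartheta:=K^{1-\epsilon/2}/K'=O(K^{-\epsilon/2}).\tag{5.15}$$

The average of the $\Lambda_k$ is a $P_0$-martingale with mean one. Since $\xi_i$ is independent of the past, its final variance is $O(nh^2q\vartheta)=O(L\vartheta/q)$. This tends to zero by (5.13).

It remains to show that stopping is unlikely. Let $P'$ be the law under which $k$ is uniform on the class and, given $k$, the data have density $\Lambda_k$ with respect to $P_0$. Given $k$, this law agrees with $P_k$ until stopping.

Put $b_{ik}=E\{I_i(\xi_{ik}-q)\mid\text{past}\}$, which is the same under all the laws considered. Bessel's inequality gives $\sum_kb_{ik}^2\le1$. By (5.15) and the Cauchy–Schwarz inequality,

$$E'\big[|b_{ik}|;\ \Lambda_k\text{ not stopped before }i\big]=E_0\sum_kg_{ik}|b_{ik}|/K'\le\sqrt\vartheta.$$

By (5.13) and (5.14), $\bar n\sqrt\vartheta=o(qN_j)$.

Consider the sum of $I_i(\xi_{ik}-q)$ up to stopping. Under $P'$, its compensator has expected absolute value $o(qN_j)$. Its martingale part has variance $O(qN_j)$, since

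$$E\{I_i(\xi_{ik}-q)^2\mid\text{past}\}\le2qE(I_i\mid\text{past})+|b_{ik}|.$$

Thus the number $N'$ of trials with $\xi_{ik}=1$ up to stopping satisfies $E'N'=O(qN_j)$ and $N'\le\{1+o_{P'}(1)\}qN_j$.

On each such trial, the increment of $\log\Lambda_k$ has conditional mean $\mathcal D$ and variance $O(h^2)$. On the other trials, its conditional mean and variance are $O(q^2h^2)$. Doob's inequality and (5.14) now give

$$\max\log\Lambda_k\le\mathcal DN'+O(qL)+O_{P'}(\sqrt L)\le(1-\epsilon)L+o_{P'}(L).$$

Hence the probability of stopping tends to zero, which proves the claim.

*Step 2.* Take any policy. Let $\nu=N(T)+1$, and let $N$ be the number of trials among the first $\nu$ units. On a trial, $\ell(\sigma)-\ell(a)$ equals $\kappa$ if $X=a$ and is at least $-B$ otherwise. Under $P_0$ this lower bound has mean $v$. By Doob's inequality, the observable event

$$\mathcal E=\Big\{\nu\le\bar n,\quad \sum_{i\le\nu}\ell_i(\sigma_i)\ge vN-\epsilon r\Big\}$$

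has $P_0$-probability tending to one. Since $\sum_{i\le\nu}Z_i>T$, on $\mathcal E$ we have, under any of the laws,

$$\Delta(T)\ge vN-\epsilon r-C_1+(\lambda-R^*)T.\tag{5.16}$$

Partition $\mathcal E$ into $J+1$ parts, according as $N\ge N_J$ or $N_{j-1}\le N<N_j$ for some $j$. One part has $P_0$-probability at least $1/(J+1)-o(1)$. If it is the part with $N\ge N_J$, then (5.16) proves the bound under $P_0$, because $R^*\le\lambda$.

Otherwise it is the part belonging to some $j$. Its probability under any law is unchanged if the policy is forbidden to make more than $N_j$ trials. By Step 1, it has probability at least $1/(J+1)-o(1)$ under some $P_k$ in class $j$. Under that law $E\ell(\tau_k)=-Sq_jv$ and $m_k=\mu+O(q_j)$, so

$$(\lambda-R^*)T\ge\{1-o(1)\}q_jvn=\{1-o(1)\}(1-\epsilon)r/x_j.$$

On this part, (5.16) gives

$$\frac{\Delta(T)}r\ge x_j+\frac{1-\epsilon}{x_j}-\frac2J-\epsilon-o(1)\ge2-4\epsilon-o(1).$$

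The theorem follows with $\delta=1/(J+1)$. □

**Proof of Theorem 3.4:**

It suffices to prove the upper bounds for fixed sequences and the lower bounds for i.i.d. units.

*Censored data.* Apply Lemma 5.3 to version 1, with $\hat m_k\equiv a$, $\eta^2=2L/(\kappa s_0n)$ and $\delta=L^{-1/2}$. For the best rule in hindsight, $D_n=\Delta_n^\lambda$. Taking $\gamma$ and then $\epsilon$ small gives the upper bound.

For the lower bound, repeat the preceding proof with $S=1$, $B=s_0$ and $\nu=\bar n=n$, subtracting the constant $\ell(a)$ from all net costs. Rule 1 then has total net cost zero. Under $P_k$, rule $k$ has total net cost $-nq_jv+O_P(\sqrt n)$, which supplies the last term of (5.16).

*Uncensored data, upper bound.* Use weights proportional to $\exp\{-\eta\sum\ell_i(\tau_k)\}$, the sum being over earlier units. Within a unit, compute $Y_j$ without the divisor $G_j$ in (2.3). In the scale where $\eta=1$, put

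$$\varphi_j(t)=\log\{1+Y_j(e^t-1)\},\qquad G_j=\min_{l\le j}\{\varphi_l(s_l)/s_l-\kappa/8\}^+.$$

Define $\sigma$ from these $G_j$ as before. Then

$$E_U\ell(\sigma)+\log\sum_kw_ke^{-\ell(\tau_k)}=\sum_jP_j(d_j),$$

where now $P_j(d)=\varphi_j(-d)+G_jd$. Set $v_j=\max\{\kappa s_j/8,P_j(-s_j)\}$, with $v_j=0$ if $t_j=b$. This equals $\kappa s_j/8$ when $j=0$ or $G_j<G_{j-1}$.

At a stage without failure, let $x=s_j-s_{j+1}$. Convexity gives $P_j(-x)\le(x/s_j)v_j$, so $v_j-P_j(-x)\ge\kappa s_{j+1}/8$. If $G_{j+1}=G_j$, then also $P_j(-s_j)=P_j(-x)+P_{j+1}(-s_{j+1})$. Thus (5.4) holds.

At a stage with failure, $P_j(\kappa)\le0$ if $G_j=0$. Otherwise Hoeffding's lemma, $\varphi_j(t)\le Y_jt+t^2/8$, gives $G_j\le Y_j+(s_j-\kappa)/8$, and hence $P_j(\kappa)\le\kappa s_j/8$. By convexity, $P_j(d_j)\le v_j$.

In the original scale, the sum over the stages is therefore at most $\eta^2\kappa s_0/8$. Summing over units gives

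$$\Delta_n^\lambda\le L/\eta+\eta n\kappa s_0/8+O_P(\sqrt n).$$

The best choice of $\eta$ gives the stated bound.

*Uncensored data, lower bound.* We follow the classical argument in Cesa-Bianchi and Lugosi (2006, §3.7). Let the $\xi_k$ be fair coins, with $\tau_k=a+(b-a)\xi_k$ for $k\ge2$. Independently, let $X=a$ with probability $s_0/(\kappa+s_0)$ and $X=b$ otherwise. Then $o_i=\ell_i(b)-\ell_i(a)$ has mean zero and variance $\kappa s_0$.

Relative to rule 1, any policy has total net cost at least $\sum_iI_io_i=O_P(\sqrt n)$. Rule $k$ has total net cost

$$\tfrac12\sum_io_i+\sum_i(\xi_{ik}-\tfrac12)o_i.$$

Given the $o_i$, the last sums are independent over $k$, with variance asymptotic to $n\kappa s_0/4$.

Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2) applies to a sum of independent, centered, uniformly bounded variables with total variance $s^2$. It states that the sum lies below $-xs$ with probability at least $\exp\{-(1+o(1))x^2/2\}$, when $x\to\infty$ and $x=o(s)$. Take $x=(1-\zeta)\sqrt{2L}$. With probability tending to one, at least one of the $K-1$ sums lies below $-\{1-\zeta-o(1)\}\sqrt{\kappa s_0nL/2}$. This proves the lower bound. □

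## REFERENCES

Alon, N., Cesa-Bianchi, N., Dekel, O. and Koren, T. (2015). Online learning with feedback graphs: beyond bandits. *Proc. 28th Conference on Learning Theory.*

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 48–77.

Bather, J. A. (1977). On the sequential construction of an optimal age replacement policy. *Bull. Int. Statist. Inst.* 47, 253–266.

Bergman, B. (1978). Optimal replacement under a general failure model. *Adv. Appl. Probab.* 10, 431–451.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge Univ. Press.

Frees, E. W. and Ruppert, D. (1985). Sequential nonparametric age replacement policies. *Ann. Statist.* 13, 650–662.

Ganesaraman, A. and Kulkarni, V. (2026). Data driven block replacement scheduling. arXiv:2607.15229.

Gatmiry, K., Kesselheim, T., Singla, S. and Wang, Y. (2024). Bandit algorithms for prophet inequality and Pandora's box. *Proc. ACM-SIAM Symposium on Discrete Algorithms.*

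Helmbold, D. P., Littlestone, N. and Long, P. M. (2000). Apple tasting. *Inform. and Comput.* 161, 85–139.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kocák, T., Neu, G., Valko, M. and Munos, R. (2014). Efficient learning by implicit exploration in bandit problems with side observations. *Adv. Neural Inform. Process. Syst.* 27.

Lattimore, T. and Szepesvári, C. (2020). Exploration by optimisation in partial monitoring. *Proc. 33rd Conference on Learning Theory.*

Lugosi, G., Markakis, M. G. and Neu, G. (2017). On the hardness of learning from censored and nonstationary demand. arXiv:1710.05739.

Mannor, S. and Shimkin, N. (2008). Regret minimization in repeated matrix games with variable stage duration. *Games Econom. Behav.* 63, 227–258.

Martin, M., Mertikopoulos, P., Rahier, T. and Zenati, H. (2022). Nested bandits. *Proc. 39th International Conference on Machine Learning.*

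Moradi, P., Drent, M., Arts, J. and Drent, C. (2026). Risk or replace: efficient asymptotics for data-driven maintenance. arXiv:2606.14706.

Raman, V., Subedi, U., Raman, A. and Tewari, A. (2024). Apple tasting: combinatorial dimensions and minimax rates. *Proc. 37th Conference on Learning Theory.*

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser, Boston.

Stout, W. F. (1974). *Almost Sure Convergence.* Academic Press, New York.

Wang, K. (2026). Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265.
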